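# A short proof of identifiability for semiparametric Pareto mixture densities

Claude

*Autonomous unpublished manuscript*

Motivated by a model of Huang, Wang, Wang and Jin for corporate earnings, we study mixtures of a Pareto density with unknown parameters and an unknown symmetric density, both with positive weight. Those authors proved identifiability when the symmetric density is continuous and its tail is negligible relative to the Pareto tail. We give a simpler proof, built on one inequality and the fact that a continuous step function is constant. It also allows the two tails to be of the same order. By a separate and somewhat longer argument, we show that the continuity and tail conditions can both be removed.

AMS 2000 subject classifications: Primary 62G05; secondary 62E10.

Keywords and phrases: Semiparametric mixture models, Identifiability, Pareto mixture densities, Symmetric densities, Wrapped densities.

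## 1. INTRODUCTION

The Return on Equity (ROE) reported by Chinese listed companies has a distribution with a sharp jump just above zero, a feature attributed to the manipulation of earnings. Huang et al. [3] modeled these data by a two-component mixture, in which a Pareto density represents manipulated earnings and an unspecified symmetric density represents real ones. The Pareto weight is read as the proportion of firms that manipulate. This reading requires that the mixture determine its components.

Symmetry is a common source of identifiability in semiparametric mixtures; see Bordes et al. [2], Hunter et al. [4], and the survey of Xiang et al. [11]. Bordes et al. [1] considered the model

$$f(x)=\lambda g(x)+(1-\lambda)p(x-\mu), \tag{1}$$

with $g$ known and $p$ symmetric, and obtained identifiability results under moment conditions. Ma and Yao [6] allowed $g$ to contain an unknown parameter. Tail comparisons are another established tool. Teicher [10] applied them to transforms of the components, and Jochmans et al. [5] to their distribution functions. Zhou and Yao [12] used them for mixtures of a known density, such as a known Pareto density, with a log-concave one.

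For a Pareto density $g$ with unknown parameters, identifiability is Theorem 2.1 of Huang et al. [3], which assumes that $p$ is continuous and has a lighter tail than $g$. Theirs is the only earlier proof we know. It locates the jump of $f$, computes its height, and normalizes its position. It then evaluates $\lim_{x\to\infty}x^{\gamma+1}f(x)$ in three cases according to an auxiliary exponent $\gamma$, and combines the outcome with the height to find $\lambda$.

This paper makes two contributions. First, we prove their theorem, under a weaker tail condition, without computing a jump or evaluating a limit. The idea of looking at the tail and at the discontinuity is theirs, and the simplification is that qualitative information about each is enough. Second, we prove that the Pareto mixture is identifiable when $p$ is any symmetric density. We have not found this extension in the literature. The other theorems of [3] concern an EM algorithm and are not treated here.

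Section 2 states the two results, and Section 3 contains a brief discussion. Complete proofs, which rely on none of the cited results, are in the Appendix.

## 2. IDENTIFIABILITY AND SYMMETRY

### 2.1 Model and identifiability

The semiparametric Pareto mixture density of [3] is

$$f(x)=\lambda g(x;\alpha,\beta)+(1-\lambda)p(x-\mu), \tag{2}$$

where $\lambda\in(0,1)$, $\mu\in\mathbb R$, $p$ is a probability density symmetric about $0$, and

$$g(x;\alpha,\beta)=\beta\alpha^\beta x^{-\beta-1}I(x\ge\alpha),\qquad \alpha,\beta>0. \tag{3}$$

All five entries of $(\lambda,\alpha,\beta,\mu,p)$ are unknown. The model is *identifiable* under given conditions if any two such vectors that satisfy the conditions and yield the same distribution are equal. Densities that agree almost everywhere are regarded as equal.

**Theorem 2.1.** *Model (2) is identifiable under the conditions that the symmetric density $p$ is continuous and that $p(x)=O(x^{-\beta-1})$ as $x\to\infty$.*

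The implied constant may depend on the parameter vector. Huang et al. [3] require $x^{\beta+1}p(x)\to0$, so Theorem 2.1 contains their result. It also covers, for example, Student's $t$ density with exactly $\beta$ degrees of freedom.

The proof compares two representations of $f$. Each weighted Pareto component lies below $f$, so neither can have a smaller exponent than the other. (Domination of a weighted component by the mixture also underlies the approach of Patra and Sen [9].) After multiplication by $x^{\beta+1}$, the difference of the two Pareto components is then a continuous step function that starts at zero, and so it vanishes. This gives $\alpha$ and $\lambda$ together.

### 2.2 Identifiability under symmetry alone

Both the proof just described and the proof in [3] use symmetry only at the end, to identify $\mu$. Using it earlier makes the other conditions unnecessary.

**Theorem 2.2.** *Model (2), with $\lambda\in(0,1)$ and the Pareto density (3), is identifiable when $p$ ranges over all probability densities symmetric about $0$.*

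In particular, a mixture covered by Theorem 2.1 has no second representation even if the competing symmetric density may be discontinuous or have a heavier tail.

For the proof, we wrap the line around a circle on which the reflections about the two candidate centers coincide. The difference of the Pareto components becomes symmetric, so its derivatives of odd order integrate to zero. Wrapping is a standard construction; see Mardia and Jupp [8]. The elimination of a symmetric component by integrating odd functions appears in the estimating equations of Maiboroda and Sugakova [7].

## 3. DISCUSSION

We have given two proofs of the identifiability theorem of [3]. The proof of Theorem 2.1 is the simplification. The original argument is already short, and the gain is the removal of its calculations: the height of the jump, the normalization of $\alpha$, the auxiliary exponent, and the three-case limit. The proof of Theorem 2.2 is longer than the original, and its merit is the stronger conclusion.

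Theorem 2.2 depends on the form of (3), in which $\alpha$ is a scale parameter. It fails if the Pareto component may also be translated. Indeed, for a Pareto density $g$ and $a\ne0$, consider

$$\tfrac13\{g(x)+g(x-a)+g(-x)\}.$$

Removing the first term leaves a function symmetric about $a/2$, while removing the second leaves one symmetric about $0$. It would be useful to characterize the parametric families for which symmetry alone gives identifiability.

## APPENDIX A. APPENDIX SECTION

### A.1 Proofs

Take two parameter vectors, indexed by $j=1,2$, that yield the same distribution. Write their weighted components as

$$u_j(x)=\lambda_jg(x;\alpha_j,\beta_j)=c_jx^{-\beta_j-1}I(x\ge\alpha_j),\qquad q_j(x)=(1-\lambda_j)p_j(x-\mu_j),$$

where $c_j>0$. Then, almost everywhere,

$$u_1+q_1=u_2+q_2. \tag{4}$$

**Proof of Theorem 2.1.** Both sides of (4) are right-continuous, so they agree everywhere. Since

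$$u_1(x)\le u_2(x)+q_2(x)=O(x^{-\beta_2-1})\qquad (x\to\infty),$$

we have $\beta_1\ge\beta_2$. Exchanging the indices gives $\beta_1=\beta_2=\beta$, say. For $x>0$, equation (4) now reads

$$c_1I(x\ge\alpha_1)-c_2I(x\ge\alpha_2)=x^{\beta+1}\{q_2(x)-q_1(x)\}.$$

The left side is a step function vanishing near $0$ and the right side is continuous, so both are zero. Thus $u_1=u_2$, and comparing supports and integrals gives $\alpha_1=\alpha_2$ and $\lambda_1=\lambda_2$.

Finally, $q_1=q_2$ is symmetric about both $\mu_1$ and $\mu_2$, so it is invariant under translation by $2(\mu_1-\mu_2)$. A periodic function cannot have a finite positive integral over $\mathbb R$. Hence $\mu_1=\mu_2$ and $p_1=p_2$. ∎

**Proof of Theorem 2.2.** Choose $L>0$ with $2(\mu_1-\mu_2)\in L\mathbb Z$, and let $J$ be the interval of length $L$ centered at $\mu_1$. For an integrable function $h$, put

$$Wh(x)=\sum_{k\in\mathbb Z}h(x+kL).$$

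By the Fubini–Tonelli theorem, the series converges absolutely almost everywhere and $\int_JWh=\int_{\mathbb R}h$. Each $Wq_j$ is $L$-periodic and symmetric about $\mu_j$. By the choice of $L$, both are symmetric about $\mu_1$. Set $d=u_1-u_2$ and $D=Wd$. By (4), $D=Wq_2-Wq_1$ almost everywhere, so

$$D(2\mu_1-x)=D(x)\quad\text{for almost every }x. \tag{5}$$

For $m\ge0$, let $d^{(m)}$ denote the ordinary $m$th derivative of $d$ away from $\alpha_1$ and $\alpha_2$. It satisfies

$$|d^{(m)}(x)|\le C_m(1+|x|)^{-1-\min(\beta_1,\beta_2)}$$

for a constant $C_m$. By the Weierstrass test, $D$ is therefore smooth outside the locally finite set $E=\{\alpha_1,\alpha_2\}+L\mathbb Z$, and $D^{(m)}=Wd^{(m)}$ there. By continuity, (5) holds at every point outside $E\cup(2\mu_1-E)$, and we may differentiate it at these points. For odd $m$, this shows that $D^{(m)}$ is odd about $\mu_1$. Consequently,

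$$0=\int_JD^{(m)}=\int_{\alpha_1}^\infty u_1^{(m)}-\int_{\alpha_2}^\infty u_2^{(m)}=u_2^{(m-1)}(\alpha_2+)-u_1^{(m-1)}(\alpha_1+).$$

Taking $m=1,3,5$, we find that the two parameter vectors give the same values to the positive numbers

$$A_0=\frac{\lambda\beta}{\alpha},\qquad A_2=A_0\,\frac{(\beta+1)(\beta+2)}{\alpha^2},\qquad A_4=A_2\,\frac{(\beta+3)(\beta+4)}{\alpha^2}.$$

The ratio

$$\frac{A_0A_4}{A_2^2}=\Bigl(1+\frac2{\beta+1}\Bigr)\Bigl(1+\frac2{\beta+2}\Bigr)$$

is strictly decreasing in $\beta$, so $\beta_1=\beta_2$. Then $A_2/A_0$ gives $\alpha_1=\alpha_2$, and $A_0$ gives $\lambda_1=\lambda_2$. Thus $u_1=u_2$, and $q_1=q_2$ almost everywhere. The last paragraph of the preceding proof applies with equalities holding almost everywhere, and gives $\mu_1=\mu_2$ and $p_1=p_2$. ∎
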